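\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\en}[1]{\lVert #1\rVert_{\mathcal{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\title{Horizon Matters: An Exponential Separation\\ Between PINNs and Backward SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park and Tu showed that a properly integrated one-step backward SDE (BSDE) loss reproduces the loss of physics-informed neural networks (PINNs). They left open whether BSDE losses can be substantially better, and what happens at intermediate horizons. We prove that BSDE losses can be better by an exponential margin in model size, and we find the horizon at which the advantage begins.

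Perturb the drift of a regular periodic semilinear PDE in dimension $d$ by a smooth Gaussian field with entries of size $\lambda$ and unit correlation length. The solution moves by only $O(d^{-1/2})$. Yet over any model class of at most $2^d/d^3$ bits that contains the unperturbed solution and a few rescalings of it, minimizers of the horizon-$H$ loss have error of exact order $\lambda^2/(1+dH)$, up to $O(d^{-1/2})$. PINNs are the case $H=0$, so they carry a constant bias under exact integration. The threshold $2^d$ is sharp up to polynomial factors. By contrast, the multi-step Euler--Maruyama loss attains error $O(d^{-1/2})$ from polynomially many trajectories and time steps. For advection--diffusion equations we identify the learned function in closed form at every horizon. For training with noisy gradients, the obstruction persists even when the drift is a single cosine.
\end{abstract}

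\section{Introduction}

Two families of losses dominate the use of neural networks for high-dimensional parabolic equations. PINNs~\cite{pinn} penalize the square of the PDE residual at sampled points. BSDE methods~\cite{ehj,raissi,nr} simulate a diffusion and penalize the failure of the candidate solution to be self-consistent over a time horizon $H$. By It\^o's formula, this amounts to averaging the residual along the path before squaring it.

Recent work has concentrated on the shortest horizon. Park and Tu~\cite{pt} showed that the one-step Euler--Maruyama (EM) loss contains a Hessian penalty that survives as the step size vanishes, and that Heun integration removes it. Seo, Lee and Lee~\cite{seo} then removed it without evaluating second derivatives. Both corrected losses converge to the PINN loss, so their population minimizers can only match those of PINNs. The analysis in~\cite[Section~5]{pt} also suggests that a longer horizon has little to offer once the integrator is right. Whether a large improvement over PINNs is possible, and how intermediate horizons behave, are listed as unresolved in~\cite[Appendix~A]{pt}.

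In this paper we show that short horizons have a second bias, which comes from the dimension. A smooth drift on a $d$-dimensional domain typically has exponentially many degrees of freedom. Most of them hardly affect the solution, because Brownian motion travels unit distance in time $1/d$ and averages them out. They affect the pointwise residual at full strength. A model that cannot store them cannot cancel them, and the only way it can reduce their contribution is to shrink its own gradient. The PINN loss thus acquires a gradient penalty, much as the EM loss acquires a Hessian penalty. A horizon $H\gg1/d$ averages this contribution away before it is squared.

Our main theorem makes this quantitative for a general class of semilinear equations whose drift has a Gaussian component of amplitude $\lambda$. Simultaneously for all horizons, minimizers have error of order $\lambda^2/(1+dH)$, up to an additive $O(d^{-1/2})$. The result holds for any architecture with at most $2^d/d^3$ bits, although the model class contains an accurate approximation of the solution. Conversely, $O(d^22^d)$ bits suffice to make PINNs accurate. A one-step loss therefore needs a model about as large as a description of the \emph{dynamics}, whereas a long-horizon loss needs only a model that approximates the \emph{solution}.

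We add three complementary results. For advection--diffusion we compute the learned function explicitly; its relative error at $H=0$ can be arbitrarily close to one. We show that plain EM integration realizes the long-horizon advantage with polynomially many samples and steps. Finally, we give a closed-form equation on which training the PINN loss with noisy gradients meets the same obstruction for exponentially many steps.

\section{Related Work}

The interpolation between PINN and BSDE losses through a horizon parameter is due to N\"usken and Richter~\cite{nr}. The results of~\cite{pt,seo} describe the one-step losses at a fixed candidate as the step size tends to zero. That the full-horizon loss controls the error is the a posteriori principle of Bender and Steiner~\cite{bs} and Han and Long~\cite{hl}, and our Proposition~\ref{prop:stab} is a version of it. De Ryck and Mishra~\cite{dm} prove polynomial size bounds for PINNs on Kolmogorov equations with affine coefficients. Our results show that smoothness of the coefficients cannot replace such structure. We know of no earlier exponential separation between the two families of losses.

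Several other failures of PINNs are known. Wang et al.~\cite{wang} show that a small $L^2$ residual need not imply a small error for Hamilton--Jacobi--Bellman (HJB) equations with superlinear Hamiltonians. Luo and Zhou~\cite{lz} study a bias caused by discontinuous coefficients. In our setting the coefficients are smooth, and the residual controls the error with a dimension-free constant. Closer in spirit is work on oscillatory coefficients in low dimension: PINNs perform poorly there~\cite{nh,gkc}, while losses based on Brownian walkers capture the homogenized solution numerically~\cite{hanlee}. Our equations have no small length scale, and the separation of scales is supplied by the dimension.

The mechanism has a finite-state ancestor in reinforcement learning, where minimizing the Bellman error over aliased states gives wrong values~\cite[Section~11.5]{sb}. Our proofs use correctors and the martingale approximation of additive functionals, as in Kipnis and Varadhan~\cite{kv}. The lower bound for gradient training adapts the orthogonality arguments of Shamir~\cite{shamir} and Abbe and Sandon~\cite{as}.

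\section{Background and Problem Setup}

Let $d\ge3$, and give $\Td=(\R/2\pi\mathbb{Z})^d$ the uniform probability measure. We consider
\begin{equation}\label{eq:pde}
R[u]:=\partial_tu+\tfrac12\Delta u+f\cdot\nabla u-h[u]=0\quad\text{on }\Td\times[0,1],\qquad u(\cdot,1)=\phi,
\end{equation}
where $h[u]=h(x,t,\nabla u)$. The data are smooth, the drift $f=f(x)$ is divergence-free, and $h$ is $K$-Lipschitz in its last argument. This includes linear equations and HJB equations with Lipschitz Hamiltonians. Let $u^\star$ be the unique smooth solution. A \emph{candidate} is a smooth function with $u(\cdot,1)=\phi$.

We write $g_t=g(\cdot,t)$ and $g^\circ_t=g_t-\int g_t\dd x$. The symbols $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ refer to $L^2(\Td\times[0,1])$, or to $L^2(\Td)$ for functions of $x$ alone. Errors are measured by
\[
\en{e}:=\norm{e_0}+\norm{\nabla e},
\]
which covers the initial value and the gradient used for feedback control. Lower bounds are stated for the smaller quantity $\norm{e^\circ}$. By the Poincar\'e inequality, $\norm{e^\circ}\le\min\{\norm{e},\norm{\nabla e}\}$.

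\paragraph{PINN and self-consistency losses.}
Let $\mathrm{d}X_t=f(X_t)\dd t+\mathrm{d}B_t$ with $X_0$ uniform. Since $\dv f=0$, every $X_t$ is uniform. For $H\in\{1,\frac12,\frac13,\dots\}$, divide $[0,1]$ into blocks $I=[t_-,t_+]$ of length $H$, and abbreviate $\int_IF(X_t,t)\dd t$ to $\int_IF$. The horizon-$H$ self-consistency loss is
\[
L_H(u):=\frac1H\sum_I\E\Big(u(X_{t_+},t_+)-u(X_{t_-},t_-)-\int_Ih[u]-\int_I\nabla u(X_t,t)\cdot\mathrm{d}B_t\Big)^2 .
\]
By It\^o's formula, $L_H(u)=\norm{R[u]}_{(H)}^2$, where $\norm{\cdot}_{(H)}$ is the seminorm of the bilinear form
\[
\ip FG_{(H)}:=\frac1H\sum_I\E\Big[\int_IF\,\int_IG\Big].
\]
For $H=0$ we set $\ip FG_{(0)}=\ip FG$, so that $L_0(u)=\norm{R[u]}^2$ is the PINN loss. Uniform collocation and collocation along the forward SDE coincide here. For each fixed candidate, the one-step Heun loss~\cite[Theorem~4.4]{pt} and the debiased EM loss~\cite{seo} with step $\tau$ both equal $L_0(u)+O(\tau^{1/2})$.

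\begin{proposition}\label{prop:stab}
Let $u,v$ be candidates and $F=R[u]-R[v]$. For every horizon $H$,
\[
\frac{\en{u-v}}{\sqrt3\,\ee^{K^2}}\le\norm F_{(1)}\le\norm F_{(H)}\le\norm F,\qquad \norm F_{(1)}\le(1+K)\en{u-v}.
\]
\end{proposition}

In particular, a minimizer of $L_H$ over a class $\cU$ has error at most $\sqrt3\,\ee^{K^2}\inf_{\cU}L_0^{1/2}$. Any accuracy that the PINN loss certifies is thus attained at every horizon. We will show that the converse fails.

\paragraph{A smooth random drift.}
Let $a_{i,S}$, for $i\in[d]$ and $S\subseteq[d]\setminus\{i\}$, be independent standard Gaussians, and set
\begin{equation}\label{eq:xi}
\xi_i(x)=\sum_Sa_{i,S}\,\chi_{i,S}(x),\qquad \chi_{i,S}(x)=\prod_{j\in S}\sin x_j\prod_{j\notin S\cup\{i\}}\cos x_j .
\end{equation}
The components of $\xi$ are independent stationary fields with covariance $\prod_{j\ne i}\cos(x_j-y_j)$. Every partial derivative of $\xi_i$, of any order, has variance at most one at each point. Moreover,
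\[
\dv\xi=0,\qquad\tfrac12\Delta\xi=-\nu\xi,\qquad\nu:=(d-1)/2 .
\]
We take $f=f_0+\lambda\xi$, where $f_0$ is divergence-free and $f_0,h,\phi$ are deterministic. Let $u^0$ solve~\eqref{eq:pde} with $\lambda=0$. Losses and errors always refer to one fixed realization of $\xi$.

\paragraph{Assumptions and model classes.}
Fix $\Lambda\ge1$ and $\delta\in(0,1)$, and assume throughout that $\lambda,K,|f_0|\le\Lambda$. The constants $c,C>0$ depend only on $\Lambda$ and $\delta$, and never on $d$ or $H$. A function $v$ is \emph{regular} if, pointwise,
\[
|v|,\ |\partial_tv|,\ |\nabla v|,\ |\nabla\partial_tv|,\ |\Delta v|,\ |\nabla\Delta v|,\ \norm{\nabla^2v}_F\ \le\ \Lambda .
\]

\begin{assumption}\label{ass}
The function $u^0$ is regular, and $\int_0^1(1-t)\norm{\nabla u^0_t}^2\dd t\ge1/\Lambda$.
\end{assumption}

For example, take any equation~\eqref{eq:pde} in a fixed number of variables whose solution is not spatially constant, and regard it as an equation on $\Td$. Then Assumption~\ref{ass} holds with $\Lambda$ independent of $d$.

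A \emph{small class} is a finite set $\cU$ of candidates, chosen independently of $\xi$, with
\[
\log|\cU|\le\Lambda\,2^d/d^3 .
\]
A network with $P$ weights of $b$ bits each has $\log|\cU|\le Pb$, whatever its architecture. No bound is imposed on the derivatives of the members of $\cU$, and the member that is selected may depend on $\xi$ in any way.

\section{Analysis of Self-Consistency Losses at Every Horizon}

The effect of the horizon is governed by the quantity
\[
\beta_H:=\lambda^2\gamma(\nu H),\qquad\gamma(s):=\frac{2(s-1+\ee^{-s})}{s^2},\quad\gamma(0):=1 .
\]
Since $1/(1+s)\le\gamma(s)\le\min\{1,2/s\}$, it is comparable to $\lambda^2/(1+dH)$. All proofs are in Appendix~\ref{app:proofs}.

\subsection{The bias as a function of the horizon}

The random drift adds $\lambda\,\xi\cdot\nabla v$ to the residual of a candidate $v$. Our key lemma computes the correlation of this term with every change of the residual that a small class can produce.

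\begin{lemma}\label{lem:key}
Let $v$ be a deterministic regular candidate and $\cU$ a small class. With probability at least $1-\delta$, for all $u\in\cU$ and all horizons $H$, the function $F=R[u]-R[v]$ satisfies
\[
\big|\ip{F}{\lambda\,\xi\cdot\nabla v}_{(H)}-\beta_H\ip{\nabla(u-v)}{\nabla v}\big|\le Cd^{-1/2}\norm F_{(H)} .
\]
\end{lemma}

The term $\beta_H\ip{\nabla(u-v)}{\nabla v}$ is half the first variation of the penalty $\beta_H\norm{\nabla u}^2$. The remainder is measured in the seminorm of the loss itself, which is why no regularity bound on $u$ is needed.

To say anything about minimizers, we need the class to be minimally expressive. We compare with the $d+1$ functions
\[
\cV:=\big\{v^s=(1-s(1-t))\,u^0:\ s=0,\tfrac1d,\dots,1\big\}.
\]

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds and $\cU$ is a small class. With probability at least $1-\delta$, we have $\en{u^0-u^\star}\le Cd^{-1/2}$, and the following holds for all horizons $H\in\{0,1,\frac12,\frac13,\dots\}$ and all $\eta\ge0$. Every $u\in\cU$ with $L_H(u)\le\min_{\cV}L_H+\eta^2$ satisfies
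\[
\frac{c\lambda^2}{1+dH}-C\big(d^{-1/2}+\eta\big)\ \le\ \norm{(u-u^\star)^\circ}\ \le\ \en{u-u^\star}\ \le\ \frac{C\lambda^2}{1+dH}+C\big(d^{-1/2}+\eta\big).
\]
\end{theorem}

If $\cU\supseteq\cV$, the theorem applies to every minimizer of $L_H$ over $\cU$. For fixed $\lambda>0$ and $d\to\infty$, \emph{the error of the minimizers tends to zero if and only if $dH\to\infty$.} PINN minimizers have error of order $\lambda^2$, although the class contains a function with error $O(d^{-1/2})$. Since $\cU$ is finite, the one-step losses of~\cite{pt,seo} converge to $L_0$ uniformly on $\cU$. Their minimizers therefore have the same bias for all sufficiently small step sizes.

\subsection{The learned function for advection--diffusion}

Now let $f_0=0$ and $h=0$. For $\beta\ge0$, let $\bar u^\beta$ be the candidate minimizing $\norm{\partial_tu+\frac12\Delta u}^2+\beta\norm{\nabla u}^2$. In terms of the Fourier coefficients of $\phi$,
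\begin{equation}\label{eq:ubar}
\bar u^\beta(x,t)=\hat\phi_0+\sum_{n\ne0}\hat\phi_n\,\frac{\omega\cosh\omega t+\kappa\sinh\omega t}{\omega\cosh\omega+\kappa\sinh\omega}\,\ee^{\mathrm{i}n\cdot x},\qquad\kappa=\frac{|n|^2}2,\quad\omega=\sqrt{\kappa^2+2\beta\kappa}.
\end{equation}
For $\beta=0$ this is $u^0$.

\begin{theorem}\label{thm:profile}
Let $f_0=0$, $h=0$ and $\sum_n(1+|n|)^3|\hat\phi_n|\le\Lambda$. Fix a horizon $H$ and a small class $\cU$. With probability at least $1-\delta$, we have $\en{u^0-u^\star}\le Cd^{-1/2}$, and for all $\eta\ge0$ every $u\in\cU$ with $L_H(u)\le L_H(\bar u^{\beta_H})+\eta^2$ satisfies
\[
\en{u-\bar u^{\beta_H}}\le C\big(d^{-1/2}+\eta\big).
\]
\end{theorem}

For instance, take $\phi=\cos x_1$ and a small class containing $u^0$ and $\bar u^{\lambda^2}$. Up to $O(d^{-1/2})$ in $L^2$, the initial value of a PINN minimizer is the true initial value multiplied by
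\[
\frac{\ee^{1/2}\,\omega}{\omega\cosh\omega+\frac12\sinh\omega}\le\frac{\ee^{1/2}}{\cosh\lambda},\qquad\omega=\sqrt{\tfrac14+\lambda^2}.
\]
This factor is about $0.72$ for $\lambda=1$ and about $0.14$ for $\lambda=3$, and it tends to zero as $\lambda$ grows. Over the same class, full-horizon minimizers have error $O(d^{-1/2})$.

\section{Model Size, Sampling Cost and Gradient Training}

\paragraph{The size threshold is sharp.}
The bias disappears once the model can store the drift.

\begin{proposition}\label{prop:size}
Under Assumption~\ref{ass}, there is a deterministic class $\cU\supseteq\cV$ with $\log|\cU|\le Cd^22^d$ such that, with probability at least $1-\delta$, every minimizer $u$ of $L_0$ over $\cU$ has $\en{u-u^\star}\le Cd^{-1/2}$.
\end{proposition}

\paragraph{Long horizons need polynomially many samples and steps.}
Let $H/\tau$ be an integer, and simulate $x_{j+1}=x_j+\tau f(x_j)+\Delta B_j$ from a uniform initial point. For a block $I=[j_-\tau,j_+\tau]$, put
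\[
\rho_I=u(x_{j_+},j_+\tau)-u(x_{j_-},j_-\tau)-\sum_{j_-\le j<j_+}\big(\tau h[u](x_j,j\tau)+\nabla u(x_j,j\tau)\cdot\Delta B_j\big).
\]
Let $\hat L_H(u)$ be the average of $H^{-1}\sum_I\rho_I^2$ over $N$ independent trajectories. Up to normalization, this is the empirical multi-step EM loss of~\cite{pt}. It needs no Hessians, and it uses $f$ only through the simulator.

\begin{proposition}\label{prop:euler}
Fix the drift and a finite class $\cU$. Let $\Gamma\ge d$ bound the supremum norms and Lipschitz constants of $f$ and of $u,\nabla u,h[u]$ for all $u\in\cU$. If $N\ge\log(2|\cU|/\delta)$, then with probability at least $1-\delta$ over the trajectories,
\[
\max_{u\in\cU}|\hat L_H(u)-L_H(u)|\le C\,\Gamma^5H^{-2}\Big(\tau^{1/4}+\sqrt{\log(2|\cU|/\delta)/N}\Big).
\]
Moreover, the supremum norm and Lipschitz constant of $\xi$ are at most $Cd^3$ with probability at least $1-\delta$.
\end{proposition}

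Suppose that $\cU\supseteq\cV$ and that $\Gamma$ and $\log|\cU|$ are polynomial in $d$. By Theorem~\ref{thm:main} with $\eta=d^{-1/2}$, for any $H\ge d^{-1/2}$ the minimizer of $\hat L_H$ has error $O(d^{-1/2})$ with $N$ and $1/\tau$ polynomial in $d$. The exact PINN loss gives an error of order $\lambda^2$ on this class, and on any fixed enlargement of it to $2^d/d^3$ bits.

\paragraph{A drift with a short description.}
The field~\eqref{eq:xi} has exponentially many coefficients. A computational form of the obstruction remains when the drift has only $d$ bits. Let $h=0$, $\phi=\cos x_1$ and
\begin{equation}\label{eq:cos}
f(x)=\big(\sqrt2\lambda\cos(\epsilon\cdot x),0,\dots,0\big),\qquad\epsilon\ \text{uniform on }\{0\}\times\{1\}\times\{\pm1\}^{d-2}.
\end{equation}
Let $(u_\theta)$ be a smoothly parametrized family of candidates that does not depend on $\epsilon$. Put $A_\theta=\partial_tu_\theta+\frac12\Delta u_\theta$ and $D_\theta=\partial_1u_\theta$. Assume that $A_\theta D_\theta$, $D_\theta^2$ and their $\theta$-gradients have $L^2$ norm at most $\Gamma$. A \emph{noisy first-order method} learns about the equation only through $N$ adaptive queries. A query $\theta$ returns $L_0(u_\theta)$ and $\nabla_\theta L_0(u_\theta)$, with independent $\mathsf N(0,\sigma^2)$ noise in each coordinate.

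\begin{theorem}\label{thm:grad}
For the drift~\eqref{eq:cos}, we have $\en{u^0-u^\star}\le Cd^{-1/2}$ and $L_1(u^0)\le C/d$. With probability at least $1-C\Gamma2^{-d/2}(d+\sqrt N/\sigma)$, the output $u=u_{\hat\theta}$ of any noisy first-order method satisfies
\[
L_0(u)\ \ge\ L_0(\bar u^{\lambda^2})+\tfrac13\en{u-\bar u^{\lambda^2}}^2-1/d .
\]
\end{theorem}

The family may contain an accurate closed-form candidate with PINN loss $O(d^{-2})$; the proof exhibits one. But when $\Gamma$, $N$ and $1/\sigma$ are subexponential, it is not found. Any run that lowers the loss to the level of the wrong function $\bar u^{\lambda^2}$ ends near that function.

\section{Conclusion and Future Work}

We have shown that the horizon of a self-consistency loss has an effect that is separate from that of the integrator. For a smooth random drift in dimension $d$, losses with $H=O(1/d)$ are biased until the model has about $2^d$ bits, and losses with $H\gg1/d$ are not. The inequality $L_H\le L_0$ is then an advantage of long horizons. The longer loss discards a part of the residual that is expensive to fit and nearly irrelevant to the solution, and it still controls the error.

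It would be useful to extend the analysis to random diffusion matrices and compressible drifts, and to choose the horizon from the autocorrelation time of the residual observed during training.

\appendix

\section{Limitations}

\begin{enumerate}[label=(\alph*),itemsep=2pt,leftmargin=*]
\item \emph{Equations.} We treat periodic problems with identity diffusion, divergence-free drift, and a nonlinearity that does not depend on the value of $u$. The last restriction is natural for fixed blocks, since the loss does not determine an additive function of time inside a block.
\item \emph{Methods.} The lower bounds concern the squared losses $L_H$ and classes fixed before the drift is drawn. They do not cover weak-form losses, or models that evaluate $f$ as a subroutine. Theorem~\ref{thm:grad} assumes Gaussian oracle noise, which differs from minibatch noise.
\item \emph{Optimization and constants.} Proposition~\ref{prop:euler} bounds the number of samples and time steps, and not the cost of minimizing over a nonconvex class. We have not optimized constants or run experiments. The results do not predict the ranking of methods on any particular benchmark.
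\end{enumerate}

\section{Proofs of Main Results}\label{app:proofs}

We say that a bound holds \emph{with high probability} if its failure probability over $\xi$ can be made any fixed fraction of $\delta$ by enlarging $C$. Each proof intersects a bounded number of such events. Write
\[
\cL=\partial_t+\tfrac12\Delta+f\cdot\nabla,\qquad\cL^*=-\partial_t+\tfrac12\Delta-f\cdot\nabla,
\]
and let $P_s$ be the transition semigroup of $X$. Since $\dv f=0$, both $P_s$ and $P_s^*$ are contractions of $L^2(\Td)$, and
\begin{equation}\label{eq:dual}
\frac{\mathrm d}{\mathrm dt}\ip{g_t}{k_t}=\ip{(\cL g)_t}{k_t}-\ip{g_t}{(\cL^*k)_t}.
\end{equation}
For $g$ with zero spatial mean, let $\norm{g_t}_{-1}=\sup\{\ip{g_t}{\psi}:\norm{\nabla\psi}\le1\}$ and $\norm g_{-1}^2=\int_0^1\norm{g_t}_{-1}^2\dd t$. If such a $g$ equals $g'+\dv g''$, the Poincar\'e inequality gives $\norm g_{-1}\le\norm{g'}+\norm{g''}$.

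\subsection{Auxiliary results}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Cauchy--Schwarz gives $\norm F_{(1)}\le\norm F_{(H)}\le\norm F$. Put $e=u-v$ and $D=h[u]-h[v]$, so that $F=\cL e-D$ and $|D|\le K|\nabla e|$. The process $Y_t=e(X_t,t)-\int_0^tF(X_s,s)\dd s$ satisfies
\[
\mathrm dY_t=D\dd t+\nabla e\cdot\mathrm dB_t,\qquad Y_0=e(X_0,0),\qquad\E Y_1^2=\norm F_{(1)}^2 .
\]
The triangle inequality gives $\norm F_{(1)}\le(1+K)\en e$. Now apply It\^o's formula to $\ee^{2K^2t}Y_t^2$ and use $2|YD|\le2K^2Y^2+\frac12|\nabla e|^2$. This yields $\norm{e_0}^2+\frac12\norm{\nabla e}^2\le\ee^{2K^2}\E Y_1^2$, and the left side is at least $\frac13\en e^2$.
\end{proof}

Let $v$ be a deterministic regular candidate, and define
\[
\zeta=\xi\cdot\nabla v,\qquad\ell=\sum_{i,j}\partial_j\xi_i\,\partial_{ij}v+\tfrac12\xi\cdot\nabla\Delta v,\qquad w=\xi\cdot\nabla\zeta .
\]
Then $\frac12\Delta\zeta=-\nu\zeta+\ell$, and hence
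\begin{equation}\label{eq:rho}
\cL\zeta=-\nu\zeta+\varrho^+,\qquad\cL^*\zeta=-\nu\zeta+\varrho^-,\qquad\varrho^\pm:=\ell\pm\big(\partial_t\zeta+f_0\cdot\nabla\zeta+\lambda w\big).
\end{equation}
Because $\xi$ and $f_0$ are divergence-free, $\zeta$, $\ell$, $w$ and $\varrho^\pm$ have zero spatial mean.

\begin{lemma}\label{lem:mom}
With high probability,
\[
\norm\zeta+\norm{\zeta_0}+\norm{\varrho^\pm}_{-1}+\norm{\cL^*\Delta v}_{-1}\le C,\qquad\norm{\nabla\zeta}+\norm{\varrho^\pm}\le C\sqrt d .
\]
\end{lemma}

\begin{proof}
We bound second moments at each point; the claims then follow from Fubini's theorem and Markov's inequality. At a fixed point, the variables $\xi_i$ and $\partial_j\xi_i$ ($j\ne i$) are independent standard Gaussians, and $\partial_i\xi_i=0$. So $\zeta$, $\ell$, $\partial_t\zeta$, $f_0\cdot\nabla\zeta$ and $f\cdot\nabla\Delta v$ have second moments at most $C$, and $\E|\nabla\zeta|^2\le Cd$. The bound on $\cL^*\Delta v$ follows from
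\[
\cL^*\Delta v=\dv\big(\tfrac12\nabla\Delta v-\nabla\partial_tv\big)-f\cdot\nabla\Delta v .
\]

It remains to treat $w$. Put $\Xi_i=\sum_j\xi_j\partial_j\xi_i$ and $\Sigma_i=\sum_j\nabla\xi_j\cdot\nabla\partial_j\xi_i$. Then $w=\Xi\cdot\nabla v+\xi^{\mathsf T}\nabla^2v\,\xi$, and the last term has second moment $(\Delta v)^2+2\norm{\nabla^2v}_F^2\le C$.

Suppose $T_{ij}$, $i\ne j$, is bilinear in the fields $\xi_i$ and $\xi_j$. Flipping the sign of one field shows that terms belonging to different unordered pairs are uncorrelated. Hence $\E(\sum_{i\ne j}b_iT_{ij})^2\le2d|b|^2\max\E T_{ij}^2$ for $b\in\R^d$. For the three choices $T_{ij}=\xi_j\partial_j\xi_i$, $\partial_l(\xi_j\partial_j\xi_i)$ and $\nabla\xi_j\cdot\nabla\partial_j\xi_i$, independence bounds $\E T_{ij}^2$ by $1$, $4$ and $d$. Therefore
\begin{equation}\label{eq:Xi}
\E(\Xi\cdot b)^2\le2d|b|^2,\qquad\E(\partial_l\Xi\cdot b)^2\le8d|b|^2,\qquad\E(\Sigma\cdot b)^2\le2d^2|b|^2 .
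\end{equation}
The first bound gives $\E\norm w^2\le Cd$. Next, $\Delta\Xi=-4\nu\Xi+2\Sigma$, so
\[
4\nu\,\Xi\cdot\nabla v=2\Sigma\cdot\nabla v+\sum_l\partial_l\Xi\cdot\partial_l\nabla v-\sum_l\partial_l\big(\partial_l\Xi\cdot\nabla v\big).
\]
By~\eqref{eq:Xi} and $\sum_l|\partial_l\nabla v|\le\sqrt d\,\Lambda$, the first two terms and the vector $(\partial_l\Xi\cdot\nabla v)_l$ have second moments at most $Cd^2$. Dividing by $4\nu$ shows that $w=g'+\dv g''$ with $\E\norm{g'}^2+\E\norm{g''}^2\le C$. Thus $\E\norm w_{-1}^2\le C$.
\end{proof}

The next lemma is the only place where the size of the class enters.

\begin{lemma}\label{lem:conc}
Let $\mathcal G$ be a finite set of deterministic vector fields on $\Td$ with $\norm G\le1$ and $\log|\mathcal G|\le C2^d/d^3$. Let $b$ be a deterministic vector field with $|b|\le\Lambda$. Then
\[
\E\max_{G\in\mathcal G}\ip G\xi^2\le Cd^{-3},\qquad\E\max_{G\in\mathcal G}\big(\ip{\xi\cdot G}{\xi\cdot b}-\ip Gb\big)^2\le Cd^{-1}.
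\]
\end{lemma}

\begin{proof}
Let $M=2^{d-1}$ and $p=2+\log|\mathcal G|\le CM/d^3$. The $L^2$ norm of a maximum of $|\mathcal G|$ random variables is at most $|\mathcal G|^{1/p}\le\ee$ times their largest $L^p$ norm. For fixed $i$, the functions $\chi_{i,S}$ are orthogonal, $\norm{\chi_{i,S}}^2=1/M$, and $\sum_S\chi_{i,S}^2=1$. By Bessel's inequality, $\ip G\xi$ is a centered Gaussian of variance at most $1/M$. Its $L^p$ norm is at most $\sqrt{p/M}$, which proves the first bound.

For the second, write $G=G'+G''$ with $G'=G\,\mathbf 1_{\{|G|\le d^2\}}$. Then $\norm{G''}_{L^{4/3}}\le1/d$. By H\"older's inequality, the contribution of $G''$ is at most $d^{-1}\norm{\,|\xi||\xi\cdot b|+|b|\,}_{L^4}$. This bound does not depend on $G$ and has second moment at most $C/d$.

The quantity $\ip{\xi\cdot G'}{\xi\cdot b}$ is a quadratic form $a^{\mathsf T}Qa$ in the coefficients of~\eqref{eq:xi}. Its mean is $\ip{G'}b$ and its entries are $\ip{G'_ib_j\chi_{i,S}}{\chi_{j,S'}}$. Bessel's inequality in $S'$, followed by summation over $S$, gives $\norm Q_F^2\le\Lambda^2/M$. The identity $\norm\xi^2=|a|^2/M$ gives $\norm Q_{\mathrm{op}}\le d^2\Lambda/M$. By the Hanson--Wright inequality~\cite{ver},
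\[
\norm{a^{\mathsf T}Qa-\E a^{\mathsf T}Qa}_{L^p}\le C\big(\sqrt p\,\norm Q_F+p\norm Q_{\mathrm{op}}\big)\le C/d.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dec}
Let $\cU$ be a small class. With high probability, for all $u\in\cU$, the functions $e=u-v$ and $D=h[u]-h[v]$ satisfy
\[
|\ip{e_0}{\zeta_0}|+\int_0^1\Big(|\ip{e_t}{\Delta\zeta_t}|+|\ip{e_t}{\varrho_t^\pm\mp\lambda\Delta v_t}|+|\ip{D_t}{\zeta_t}|\Big)\dd t\le Cd^{-1/2}\en e .
\]
\end{lemma}

\begin{proof}
Fix $t$ and omit it from the notation. Integration by parts gives
\begin{gather*}
\ip e\zeta=\ip{e^\circ\nabla v}\xi,\qquad\ip e\ell=-\ip{\nabla^2v\,\nabla e+\tfrac12e^\circ\nabla\Delta v}\xi,\qquad\ip D\zeta=\ip{D\nabla v}\xi,\\
\ip e{\partial_t\zeta+f_0\cdot\nabla\zeta}=\ip{e^\circ\nabla\partial_tv-(f_0\cdot\nabla e)\nabla v}\xi,\qquad\ip e{w-\Delta v}=\ip{\nabla e}{\nabla v}-\ip{\xi\cdot\nabla e}{\xi\cdot\nabla v}.
\end{gather*}
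In the first four identities, $\xi$ is paired with a deterministic field of norm at most $C\norm{\nabla e_t}$. Let $Z(t)$ be the maximum over $\cU$ of the integrand in the statement divided by $\norm{\nabla e_t}$, with $0/0=0$. Since $\Delta\zeta=-2\nu\zeta+2\ell$, Lemma~\ref{lem:conc} gives $\E Z(t)^2\le C(\nu^2d^{-3}+d^{-1})\le C/d$. So $\int_0^1Z^2\dd t\le C/d$ with high probability, and Cauchy--Schwarz bounds the integral. For the term at time zero, apply Lemma~\ref{lem:conc} to the fields $e_0\nabla v_0/(\Lambda\norm{e_0})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

Work on the events of Lemmas~\ref{lem:mom} and~\ref{lem:dec}, which do not depend on $H$. Expectations below are over the path only. It suffices to treat $H>0$: the case $H=0$ follows by letting $H\to0$, using continuity of paths and dominated convergence.

Let $e=u-v$, $D=h[u]-h[v]$ and $A=\norm F_{(H)}$. Since $\cL e=F+D$, Proposition~\ref{prop:stab} gives
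\[
\en e+\norm D+\norm{\cL e}_{(H)}\le CA .
\]
We write $x\approx y$ if $|x-y|\le Cd^{-1/2}A$.

\paragraph{Weights.}
On each block $I=[t_-,t_+]$ define
\[
\alpha^+(t)=\frac{1-\ee^{-\nu(t_+-t)}}{\nu H},\qquad\alpha^-(t)=\frac{1-\ee^{-\nu(t-t_-)}}{\nu H},\qquad\mu=\alpha^++\alpha^- .
\]
The average of $\mu$ over $I$ is $\gamma:=\gamma(\nu H)$. Also $\mu(t_-)=\mu(t_+)=\alpha^+(t_-)$, and we call this value $\mu_0$; it is the same for all blocks. With $m=\min\{1,1/(\nu H)\}$,
\begin{equation}\label{eq:m}
0\le\alpha^\pm\le m,\qquad mH\le\nu^{-1},\qquad m\sqrt H\le\nu^{-1/2}.
\end{equation}
We have $(\alpha^+)'=\nu\alpha^+-1/H$ and $(\alpha^-)'=1/H-\nu\alpha^-$. Together with~\eqref{eq:rho}, this gives
\begin{equation}\label{eq:alpha}
\cL(\alpha^+\zeta)=-\zeta/H+\alpha^+\varrho^+,\qquad\cL^*(\alpha^-\zeta)=-\zeta/H+\alpha^-\varrho^-,\qquad\mu'+\nu\mu=2\nu\alpha^+ .
\end{equation}

\paragraph{The nonlinear term.}
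By the Markov property, $\ip D\zeta_{(H)}=\ip D{k^++k^-}$, where on each block
\[
k^+_t=\frac1H\int_t^{t_+}P_{s-t}\zeta_s\dd s,\qquad k^-_t=\frac1H\int_{t_-}^tP^*_{t-s}\zeta_s\dd s .
\]
These functions solve $\cL k^+=\cL^*k^-=-\zeta/H$, and $k^\pm-\alpha^\pm\zeta$ vanishes at $t_\pm$. By~\eqref{eq:alpha} and Duhamel's formula, $\norm{k_t^\pm-\alpha^\pm(t)\zeta_t}\le m\int_I\norm{\varrho_s^\pm}\dd s$ for $t\in I$. Hence $\norm{k^\pm-\alpha^\pm\zeta}\le mH\norm{\varrho^\pm}\le Cd^{-1/2}$. With Lemma~\ref{lem:dec}, we obtain
\begin{equation}\label{eq:nonlin}
\ip D\zeta_{(H)}\approx\ip D{\mu\zeta}\approx0 .
\end{equation}

\paragraph{An exact identity for the linear term.}
On each block put $\tilde e_t=P_{t_+-t}\,e_{t_+}$ and $q=e-\tilde e$. Then $\cL\tilde e=0$, $\cL q=\cL e$ and $q_{t_+}=0$. It\^o's formula gives
\begin{equation}\label{eq:q}
\int_I\cL e=-q(X_{t_-},t_-)-\int_I\nabla q(X_t,t)\cdot\mathrm dB_t .
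\end{equation}
Taking second moments and summing over blocks, we find
\begin{equation}\label{eq:gradq}
\norm{\nabla q}\le\sqrt H\,\norm{\cL e}_{(H)}\le C\sqrt H\,A,\qquad\text{and so}\qquad\norm{\nabla\tilde e}\le CA .
\end{equation}
Let $\tilde\zeta=\zeta-H\alpha^+\varrho^+$, so that $\norm{\tilde\zeta-\zeta}_{(H)}\le mH\norm{\varrho^+}\le Cd^{-1/2}$. By~\eqref{eq:alpha} and It\^o's formula for $\alpha^+\zeta$,
\[
\frac1H\int_I\tilde\zeta=\mu_0\,\zeta(X_{t_-},t_-)+\int_I\alpha^+(t)\nabla\zeta(X_t,t)\cdot\mathrm dB_t .
\]
Multiply by~\eqref{eq:q}, take expectations and integrate by parts in $x$. This gives
\[
\ip{\cL e}{\tilde\zeta}_{(H)}=\sum_I\big(\Phi_I(e)-\Phi_I(\tilde e)\big),\qquad\Phi_I(g):=-\mu_0\ip{g_{t_-}}{\zeta_{t_-}}+\int_I\alpha^+\ip{g_t}{\Delta\zeta_t}\dd t .
\]
To evaluate $\Phi_I(\tilde e)$, let $p(t)=\ip{\tilde e_t}{\zeta_t}$. By~\eqref{eq:dual} and~\eqref{eq:rho}, $p'=\nu p-\ip{\tilde e_t}{\varrho^-_t}$. Then~\eqref{eq:alpha} gives $(\mu p)'=2\nu\alpha^+p-\mu\ip{\tilde e_t}{\varrho_t^-}$. Since $\Delta\zeta=-2\nu\zeta+\varrho^++\varrho^-$,
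\begin{align*}
-\Phi_I(\tilde e)&=\mu_0p(t_-)+\int_I2\nu\alpha^+p\dd t-\int_I\alpha^+\ip{\tilde e_t}{\varrho_t^++\varrho_t^-}\dd t\\
&=\mu_0\ip{e_{t_+}}{\zeta_{t_+}}+\int_I\ip{\tilde e_t}{\alpha^-\varrho_t^--\alpha^+\varrho_t^+}\dd t .
\end{align*}
When we sum over blocks the boundary terms telescope, and $e_1=0$. Therefore
\begin{equation}\label{eq:exact}
\ip{\cL e}{\tilde\zeta}_{(H)}=-\mu_0\ip{e_0}{\zeta_0}+\ip e{\alpha^+\Delta\zeta}+\ip{\tilde e}{\alpha^-\varrho^--\alpha^+\varrho^+}.
\end{equation}

\paragraph{Evaluating the identity.}
By Lemma~\ref{lem:dec}, the first two terms on the right of~\eqref{eq:exact} are $\approx0$. In the third we may replace $\tilde e$ by $e$, because~\eqref{eq:m}, \eqref{eq:gradq} and Lemma~\ref{lem:mom} give
\[
|\ip q{\alpha^\pm\varrho^\pm}|\le m\norm{\nabla q}\,\norm{\varrho^\pm}_{-1}\le Cm\sqrt H\,A\le Cd^{-1/2}A .
\]
Lemma~\ref{lem:dec} then lets us replace $\varrho^\pm$ by $\pm\lambda\Delta v$. Thus
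\begin{equation}\label{eq:mu}
\ip{\cL e}\zeta_{(H)}\approx\ip{\cL e}{\tilde\zeta}_{(H)}\approx-\lambda\ip e{\mu\Delta v}.
\end{equation}

It remains to replace $\mu$ by its block average $\gamma$. Since $|\mu-\gamma|\le2m$, we have $|\ip q{(\mu-\gamma)\Delta v}|\le2m\Lambda\norm{\nabla q}\le Cd^{-1/2}A$. On each block, $y(t)=\ip{\tilde e_t}{\Delta v_t}$ satisfies $y'=-\ip{\tilde e_t}{(\cL^*\Delta v)_t}$, and $\mu-\gamma$ has integral zero. Hence
\[
|\ip{\tilde e}{(\mu-\gamma)\Delta v}|\le2mH\sum_I\int_I|y'|\dd t\le\frac2\nu\norm{\nabla\tilde e}\,\norm{\cL^*\Delta v}_{-1}\le\frac{CA}d .
\]
So $\ip e{\mu\Delta v}\approx\gamma\ip e{\Delta v}=-\gamma\ip{\nabla e}{\nabla v}$. Combining this with~\eqref{eq:nonlin} and~\eqref{eq:mu} gives $\ip F\zeta_{(H)}\approx\lambda\gamma\ip{\nabla e}{\nabla v}$. Multiplying by $\lambda$ proves the lemma.\qed

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:size}}

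\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $v=u^0$, so that $R[u^0]=\lambda\zeta$. Let $b(t)=(1-\ee^{-\nu(1-t)})/\nu$, which satisfies $b'-\nu b=-1$, $b(1)=0$ and $0\le b\le1/\nu$. The corrected function $u^1=u^0+\lambda b\zeta$ is a candidate, and by~\eqref{eq:rho},
\[
R[u^1]=\lambda b\varrho^+-\big(h[u^1]-h[u^0]\big).
\]
Lemma~\ref{lem:mom} therefore gives
\begin{equation}\label{eq:corr}
\norm{R[u^1]}+\en{u^1-u^0}\le Cd^{-1/2}.
\end{equation}
By Proposition~\ref{prop:stab}, $\en{u^0-u^\star}\le Cd^{-1/2}$. This step uses only the regularity of $u^0$. It now suffices to prove the error bounds with $u^0$ in place of $u^\star$.

After enlarging $\Lambda$, the class $\cU\cup\cV$ is small. For $u$ in this class put $e=u-u^0$ and $A=\norm{R[u]-R[u^0]}_{(H)}$. Expanding the square and applying Lemma~\ref{lem:key}, we obtain, for all $H$,
\begin{equation}\label{eq:expand}
\big|L_H(u)-L_H(u^0)-A^2-2\beta_H\ip{\nabla e}{\nabla u^0}\big|\le Cd^{-1/2}A .
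\end{equation}

\emph{Upper bound.} Let $u$ be as in the theorem. Then $L_H(u)\le L_H(u^0)+\eta^2$ and $\en e\le CA$. So~\eqref{eq:expand} gives $A^2\le C(\beta_H+d^{-1/2})A+\eta^2$, and hence $\en e\le C(\beta_H+d^{-1/2}+\eta)$.

\emph{Lower bound.} We first bound the loss of $v^s$. We have
\[
\cL(v^s-u^0)=su^0-s(1-t)\big(\partial_tu^0+\tfrac12\Delta u^0+f_0\cdot\nabla u^0+\lambda\zeta\big),
\]
so $\norm{R[v^s]-R[u^0]}\le Cs$. By Assumption~\ref{ass}, $\ip{\nabla(v^s-u^0)}{\nabla u^0}\le-s/\Lambda$. Thus~\eqref{eq:expand} gives, for a constant $C_1\ge\Lambda$,
\[
L_H(v^s)-L_H(u^0)\le C_1s^2-2\beta_Hs/\Lambda+C/d .
\]
The quadratic in $s$ is minimized at $\beta_H/(C_1\Lambda)\in[0,1]$. Taking the nearest multiple of $1/d$ shows that $\min_\cV L_H\le L_H(u^0)-c\beta_H^2+C/d$.

Now apply~\eqref{eq:expand} to $u$. Using $A^2-Cd^{-1/2}A\ge-C/d$ and $|\ip{\nabla e}{\nabla u^0}|=|\ip{e^\circ}{\Delta u^0}|\le\Lambda\norm{e^\circ}$, we find
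\[
2\Lambda\beta_H\norm{e^\circ}\ge c\beta_H^2-C/d-\eta^2 .
\]
If $\beta_H$ exceeds a large constant multiple of $d^{-1/2}+\eta$, this gives $\norm{e^\circ}\ge c\beta_H$. Otherwise the claimed lower bound is nonpositive once $C$ is large enough. Since $\beta_H$ is comparable to $\lambda^2/(1+dH)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
With high probability $|a|^2\le C_2d2^d$, and then $\norm\xi^2\le Cd$. Let $\cU$ consist of $\cV$ and all functions $u^0+\lambda b(t)\,\hat\xi\cdot\nabla u^0$, where $\hat\xi$ has the form~\eqref{eq:xi} with coefficients in $4^{-d}\mathbb Z$ of absolute value at most $(C_2d2^d)^{1/2}$. There are $d2^{d-1}$ coefficients, each taking at most $\ee^{Cd}$ values. Hence $\log|\cU|\le Cd^22^d$.

Round the coefficients of $\xi$ toward zero, and let $\hat u\in\cU$ be the resulting function. By Cauchy--Schwarz, each component of $\hat\xi-\xi$ and each of its partial derivatives is bounded by $2^{-d}$. So $|R[\hat u]-R[u^1]|\le Cd2^{-d}(1+|\xi|)$ pointwise. By~\eqref{eq:corr}, $\min_\cU L_0\le C/d$, and Proposition~\ref{prop:stab} finishes the proof.
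\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile}}

Write $\beta=\beta_H$, let $v$ be the function in~\eqref{eq:ubar}, and put $r=\partial_tv+\frac12\Delta v$. The multiplier of $\hat\phi_n$ in $v$ lies in $[0,1]$. The corresponding multiplier in $r$ is
\[
\frac{2\beta\kappa\sinh\omega t}{\omega\cosh\omega+\kappa\sinh\omega}\in[0,\beta].
\]
Direct differentiation gives
\begin{equation}\label{eq:EL}
r_0=0,\qquad-\partial_tr+\tfrac12\Delta r=\beta\Delta v .
\end{equation}
These are the Euler--Lagrange equations of the convex problem defining $\bar u^\beta$, which confirms~\eqref{eq:ubar}. By the assumption on $\phi$, both $v$ and $u^0$ are regular after enlarging $\Lambda$, and $|\nabla r|+|\Delta r|+|\partial_tr|\le C\beta$. The bound on $\en{u^0-u^\star}$ follows from~\eqref{eq:corr} as before.

For $u\in\cU$ let $e=u-v$ and $A=\norm{\cL e}_{(H)}$, and keep the notation from the proof of Lemma~\ref{lem:key}. With high probability $\norm{\xi\cdot\nabla r}\le C\beta$, so that $\norm{\cL r}+\norm{\cL^*r}\le C\beta$. We also have $\ip{e_t}{\xi\cdot\nabla r_t}=\ip{e_t^\circ\nabla r_t}\xi$. The argument of Lemma~\ref{lem:dec} therefore shows that, with high probability, $\ip e{\xi\cdot\nabla r}\approx0$ for all $u\in\cU$. We claim that
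\begin{equation}\label{eq:r}
\ip{\cL e}r_{(H)}\approx\ip e{\cL^*r}=\ip e{\beta\Delta v-\lambda\,\xi\cdot\nabla r}\approx-\beta\ip{\nabla e}{\nabla v}.
\end{equation}
Only the first relation needs proof. For $H=0$ it is an equality, by~\eqref{eq:dual}, $r_0=0$ and $e_1=0$.

Let $H>0$. By~\eqref{eq:m}, $\beta\sqrt H\le2\lambda^2m\sqrt H\le Cd^{-1/2}$. It\^o's formula gives
\[
\sum_I\E\Big(\frac1H\int_Ir-r(X_{t_-},t_-)\Big)^2\le2H\norm{\cL r}^2+2\norm{\nabla r}^2\le C\beta^2,
\]
while $\sum_I\E(\int_I\cL e)^2=HA^2$. Using Cauchy--Schwarz and~\eqref{eq:q}, and then~\eqref{eq:dual}, we get
\[
\ip{\cL e}r_{(H)}\approx-\sum_I\ip{q_{t_-}}{r_{t_-}}=\sum_I\big(\ip{e_{t_+}}{r_{t_+}}-\ip{e_{t_-}}{r_{t_-}}\big)+\ip{\tilde e}{\cL^*r}=\ip{\tilde e}{\cL^*r}.
\]
Since $\cL^*r$ has zero spatial mean, \eqref{eq:gradq} gives $|\ip q{\cL^*r}|\le C\beta\sqrt H\,A$. This proves~\eqref{eq:r}.

Finally, $R[v]=r+\lambda\zeta$. The leading terms in~\eqref{eq:r} and Lemma~\ref{lem:key} cancel, so $\ip{\cL e}{R[v]}_{(H)}\approx0$. Hence $L_H(u)-L_H(v)\ge A^2-Cd^{-1/2}A$. If the left side is at most $\eta^2$, then $A\le Cd^{-1/2}+\eta$, and Proposition~\ref{prop:stab} completes the proof.\qed

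\subsection{Proofs of Proposition~\ref{prop:euler} and Theorem~\ref{thm:grad}}

\begin{proof}[Proof of Proposition~\ref{prop:euler}]
Lift the paths to $\R^d$ and substitute $\Delta B_j=x_{j+1}-x_j-\tau f(x_j)$, so that $\rho_I$ is a function of the discrete path alone.

First evaluate it on the exact diffusion, $x_j=X_{j\tau}$. For $t\in[j\tau,(j+1)\tau]$ we have $\E|X_t-X_{j\tau}|^2\le4\Gamma^2\tau$. The Lipschitz bounds and It\^o's isometry show that $\rho_I$ differs from $\int_IR[u]$ by at most $C\Gamma^3\sqrt\tau$ in $L^2$. Under both the exact law and the EM law, $\norm{\rho_I}_{L^4}\le C\Gamma^2$.

By Girsanov's theorem, the relative entropy of the exact law with respect to the EM law is at most
\[
\frac12\,\E\int_0^1|f(X_t)-f(X_{\tau\lfloor t/\tau\rfloor})|^2\dd t\le2\Gamma^4\tau .
\]
By Pinsker's inequality, their total variation distance is at most $\Gamma^2\sqrt\tau$. Cauchy--Schwarz then shows that the two values of $\E\rho_I^2$ differ by at most $C\Gamma^5\tau^{1/4}$. Summing over the $1/H$ blocks gives $|\E\hat L_H(u)-L_H(u)|\le C\Gamma^5H^{-2}\tau^{1/4}$.

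Under the EM law, $\rho_I$ is the sum of a term bounded by $3\Gamma$ and a stochastic integral with integrand bounded by $\Gamma$. So $H^{-1}\sum_I\rho_I^2$ has subexponential norm at most $C\Gamma^2H^{-2}$. Bernstein's inequality~\cite{ver} and a union bound over $\cU$ prove the first claim.

For the second, note that $\E(\xi_i(x)-\xi_i(y))^2\le\min\{4,|x-y|^2\}$. Dudley's entropy bound~\cite{ver} gives $\E\sup|\xi_i|\le C\sqrt{d\log d}$. For $j\ne i$, the derivative $\partial_j\xi_i$ is the translate of $\xi_i$ by $\pi/2$ in the $j$th coordinate. So the supremum norm and Lipschitz constant of $\xi$ are at most $\sqrt d\sum_i\sup|\xi_i|$, and Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Here $u^0=\ee^{-(1-t)/2}\cos x_1$ and $R[u^0]=\lambda\zeta$, where $\zeta=\sqrt2\cos(\epsilon\cdot x)\,\partial_1u^0$. Since $|\epsilon|^2=2\nu$,
\[
\cL\zeta=-\nu\zeta+2\lambda\cos^2(\epsilon\cdot x)\,\partial_{11}u^0 .
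\]
With $b(t)$ as above, $u^1=u^0+\lambda b\zeta$ therefore satisfies $L_0(u^1)\le Cd^{-2}$ and $\en{u^1-u^0}\le Cd^{-1/2}$. Proposition~\ref{prop:stab} gives the first two claims.

Let $J(u)=\norm{\partial_tu+\frac12\Delta u}^2+\lambda^2\norm{\partial_1u}^2$, which does not depend on $\epsilon$. Expanding the square,
\[
L_0(u_\theta)-J(u_\theta)=2\sqrt2\lambda\ip{A_\theta D_\theta}{\cos(\epsilon\cdot x)}+\lambda^2\ip{D_\theta^2}{\cos(2\epsilon\cdot x)}.
\]
The $2^{d-2}$ functions $\cos(\epsilon\cdot x)$ are orthogonal, as are the functions $\cos(2\epsilon\cdot x)$. By Bessel's inequality, for each fixed $\theta$ this difference and its $\theta$-gradient have mean square at most $C\Gamma^22^{-d}$ over $\epsilon$.

Compare the true run with a reference run in which the oracle uses $J$ in place of $L_0$. The reference run is independent of $\epsilon$. By the chain rule, the relative entropy of the reference run with respect to the true run, averaged over $\epsilon$, is at most $CN\Gamma^22^{-d}/\sigma^2$. The two joint laws of $(\epsilon,\hat\theta)$ are thus within $C\sqrt N\,\Gamma2^{-d/2}/\sigma$ in total variation. In the reference run, Markov's inequality gives $|L_0(u_{\hat\theta})-J(u_{\hat\theta})|\le1/d$, except with probability $Cd\Gamma2^{-d/2}$. So the same inequality holds in the true run with the stated probability.

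The function $\bar u=\bar u^{\lambda^2}$ depends only on $(x_1,t)$. Hence $L_0(\bar u)=J(\bar u)$, and by~\eqref{eq:EL} it is a stationary point of the quadratic functional $J$ among candidates. Therefore
\[
J(u)-J(\bar u)=J(u-\bar u)\ge\tfrac13\en{u-\bar u}^2,
\]
where the last step is Proposition~\ref{prop:stab} with $f=0$ and $K=0$. This proves the theorem.
\end{proof}

\end{document}
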